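# A Short Proof of Polynomial-Time Bisubmodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige and Iwata proved that an integer-valued bisubmodular function on $n$ elements, given by an evaluation oracle and normalized to vanish at the empty pair, can be minimized combinatorially in $\mathrm{O}(n^5\log M)$ time, where $M$ is its maximum value. This paper gives a short self-contained proof of their theorem. The algorithm repeats a single step, which transfers weight from one greedy vector to another, and it uses no flows, augmenting paths, or distance labels. It performs $\mathrm{O}(n^5\log M)$ arithmetic operations and only $\mathrm{O}(n^4\log M)$ function evaluations.

**Key words.** bisubmodular function, greedy algorithm, scaling algorithm

**AMS subject classification.** 90C27

## 1. Introduction

Fix a finite set $V$ with $n\ge1$ elements. We identify a pair $(X,Y)$ of disjoint subsets of $V$ with the vector $\chi_X-\chi_Y$, and write $3^V=\{0,1,-1\}^V$. For $s,t\in3^V$, put

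$$(s\sqcup t)(v)=\operatorname{sign}(s(v)+t(v)),\qquad (s\sqcap t)(v)=\begin{cases}s(v)&\text{if }s(v)=t(v),\\0&\text{otherwise.}\end{cases}$$

The *bisubmodular* functions are those $f:3^V\to\mathbf R$ for which

$$f(s)+f(t)\ge f(s\sqcup t)+f(s\sqcap t)\qquad(s,t\in3^V).$$

Throughout, $f$ is bisubmodular, is given by an evaluation oracle, and satisfies $f(\mathbf 0)=0$. We put $M=\max f$, and read $\log M$ as $\log_2(M+2)$ in running time bounds.

Such functions arise as rank functions of delta-matroids [1, 2], and their minimization generalizes that of submodular set functions. Qi [15] observed that the ellipsoid method minimizes them in polynomial time. The first combinatorial polynomial algorithm is due to Fujishige–Iwata [8], whose main theorem bounds its running time by $\mathrm{O}(n^5\log M)$ for integer-valued $f$. McCormick–Fujishige [14] later obtained a strongly polynomial version, and Fujishige–Tanigawa [9] treated skew-bisubmodular functions.

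The algorithm of [8] extends the submodular minimization algorithm of Iwata–Fleischer–Fujishige [10]. Following Cunningham [3], it stores a point of the associated polyhedron as a convex combination of greedy vectors. It perturbs this point by two auxiliary flows and searches for augmenting paths in a graph on two copies of $V$. When no path exists, it applies one of two exchange procedures. An exchange may be *saturating*, that is, it may use up a coefficient of the combination with little progress, and such exchanges need a separate count.

This paper proves the same theorem with no flows, no graph, and no saturating steps. We read a candidate minimizer $s$ directly off the large coordinates of the current point. If the duality gap is large, then by averaging, a single term of the convex combination accounts for a large share of it. That term has enough weight for a full step, which we take after moving $s$ to the front of its ordering. For integer-valued $f$, the resulting algorithm needs $\mathrm{O}(n^5\log M)$ arithmetic operations, as in [8], and the number of function evaluations drops from $\mathrm{O}(n^5\log M)$ to $\mathrm{O}(n^4\log M)$.

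The closest precedent is the algorithm of Iwata–Orlin [11] for submodular functions, which also avoids augmenting paths. We borrow from it the ideas of finding an interval that contains no coordinate of the current point, reordering the elements on its two sides, and measuring progress by a convex potential. That algorithm relies on distance labels to count saturating steps and to identify a minimizer. Our averaging argument makes the labels unnecessary.

Other ingredients also have precedents. The convex combination and the halving of a scaling parameter are as in [8], and the two local identities in the proof of Lemma 2.1 are the ones behind its exchange procedures. A transfer of weight between two vertices is a step of the pairwise Frank–Wolfe method; see Lacoste-Julien–Jaggi [13]. In strongly polynomial submodular minimization, Dadush–Végh–Zambelli [4] move a set within stored orderings to derive constraints on minimizers, and Ene–Nguyen [6] do so for the term of largest contribution only. A different simplification for submodular functions, which avoids convex combinations, is due to Kamiyama [12]. No result of these papers is assumed below.

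## 2. Bisubmodular polyhedra

This section proves the one structural fact that we need. Write $\langle s,x\rangle=\sum_{v\in V}s(v)x(v)$ and $\|x\|=\sum_{v\in V}|x(v)|$. The *bisubmodular polyhedron* of $f$ is

$$\mathrm P(f)=\{x\in\mathbf R^V\mid \langle t,x\rangle\le f(t)\text{ for all }t\in3^V\}.$$

Clearly,

$$-\|x\|\le\langle t,x\rangle\le f(t)\qquad(x\in\mathrm P(f),\ t\in3^V).\tag{2.1}$$

Hence, for $s\in3^V$ and $x\in \mathrm P(f)$, the *gap* $f(s)+\|x\|$ is an upper bound on $f(s)-\min f$. This is the easy half of the min-max theorem of Fujishige [7]. We do not need the other half.

A *signed ordering* is a sequence $L=(a_1,\dots,a_n)$ with $a_k=\pm\chi_{v_k}$, where $v_1,\dots,v_n$ lists the elements of $V$. Its *prefixes* are the vectors $p_k=a_1+\dots+a_k$ for $0\le k\le n$. Its *greedy vector* $y\in\mathbf R^V$ is defined by

$$\langle a_k,y\rangle=f(p_k)-f(p_{k-1})\qquad(k=1,\dots,n).$$

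Thus $y$ is obtained with $n$ function evaluations, and $\langle p,y\rangle=f(p)$ holds for every prefix $p$.

For $s\in3^V$, define

$$C(s)=\{d\in\mathbf R^V\mid s(v)d(v)\ge0\text{ for all }v\in V,\ \ \|d\|\le2\langle s,d\rangle\}.$$

This set is closed under addition and under multiplication by nonnegative scalars. Every $d\in C(s)$ satisfies

$$\sum_{v:\,s(v)\ne0}|d(v)|=\langle s,d\rangle,\qquad\sum_{v:\,s(v)=0}|d(v)|\le\langle s,d\rangle.\tag{2.2}$$

**Lemma 2.1.** *Let $s\in3^V$, and let $L$ be a signed ordering with greedy vector $y$. In $\mathrm O(n^2)$ time and without evaluating $f$, one can construct a signed ordering $L'$ whose greedy vector $y'$ satisfies $\langle s,y'\rangle=f(s)$ and $y'-y\in C(s)$.*

*Proof.* Call $\langle s,a\rangle\in\{1,0,-1\}$ the *type* of an entry $a$. We use two operations. In both, $p$ denotes the sum of the entries preceding $a$.

*Swap.* If $a$ is immediately followed by an entry $b$ of larger type, interchange them. This adds $\beta(b-a)$ to the greedy vector, where

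$$\beta=f(p+a)+f(p+b)-f(p+a+b)-f(p).$$

Bisubmodularity applied to $p+a$ and $p+b$ gives $\beta\ge0$. Moreover, $b-a\in C(s)$, because $\langle s,a\rangle\le0\le\langle s,b\rangle$ and $\|b-a\|=2\le2\langle s,b-a\rangle$.

*Flip.* If the last entry $a$ has type $-1$, replace it by $-a$. This adds $\beta(-a)$ to the greedy vector, where

$$\beta=f(p+a)+f(p-a)-2f(p).$$

Bisubmodularity applied to $p+a$ and $p-a$ gives $\beta\ge0$, and clearly $-a\in C(s)$.

As long as there is an entry of type $-1$, swap the last such entry to the end and flip it. Then swap the entries of type $1$, leftmost first, ahead of all entries of type $0$. This takes $\mathrm O(n^2)$ operations, each of which adds a member of $C(s)$ to the greedy vector. In the resulting $L'$, the entries of type $1$ come first and sum to $s$. Thus $s$ is a prefix of $L'$, and $\langle s,y'\rangle=f(s)$. ∎

The lemma gives $\langle s,y\rangle\le\langle s,y'\rangle=f(s)$ for every $s\in3^V$. Hence every greedy vector $y$ lies in $\mathrm P(f)$, a fact that goes back to Dunstan–Welsh [5]. Taking $s=\operatorname{sign}y$, we also get $\|y\|\le M$.

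## 3. Scaling algorithm

In this section and the next, $f$ is integer-valued. The algorithm maintains a parameter $\delta$, a candidate $s\in3^V$, and a convex combination

$$x=\sum_{i\in I}\lambda_iy_i\in\mathrm P(f),$$

where $y_i$ is the greedy vector of a stored signed ordering $L_i$. Each scaling phase halves $\delta$ and then works until the gap is at most $4n^2\delta$. The algorithm is shown in Figure 3.1, and its three procedures are described below.

```
Minimize(f):
    x := the greedy vector of any signed ordering, stored with weight 1;
    s := 0;  δ := ‖x‖/(4n²);
    While f(s) + ‖x‖ ≥ 1 do                      (one scaling phase)
        δ := δ/2;
        Threshold;
        While f(s) + ‖x‖ > 4n²δ do
            Shift;
            If |I| > 2n then Reduce;
            Threshold;
    Return s.
```

*Fig. 3.1. The scaling algorithm.*

**Procedure Threshold** chooses the candidate. Let $\Theta=\{\delta,3\delta,\dots,(2n+1)\delta\}$. The $n+1$ open intervals $(\theta-\delta,\theta+\delta)$ with $\theta\in\Theta$ are disjoint, so one of them contains none of the $n$ numbers $|x(v)|$. The procedure picks such a $\theta$ and sets

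$$s(v):=\begin{cases}-\operatorname{sign}x(v)&\text{if }|x(v)|\ge\theta+\delta,\\0&\text{if }|x(v)|\le\theta-\delta.\end{cases}$$

**Procedure Shift** moves $x$. It computes $\eta_j=f(s)-\langle s,y_j\rangle$ for each $j\in I$, and picks $i\in I$ with $\lambda_i\eta_i$ maximum. Applying Lemma 2.1 to $s$ and $L_i$, it obtains a signed ordering $L_k$ with greedy vector $y_k$, and adds the new index $k$ to $I$. With $\alpha=\delta/\eta_i$, it then sets

$$\lambda_k:=\alpha,\qquad\lambda_i:=\lambda_i-\alpha,\qquad x:=x+\alpha(y_k-y_i).$$

**Procedure Reduce** is the standard Carathéodory reduction, which is also used in [8]. It leaves $x$ unchanged and brings $|I|$ from $2n+1$ down to at most $n+1$ in $\mathrm O(n^3)$ time. For completeness, we recall how. Put the matrix with columns $(1,y_j)$ in reduced row echelon form. Any nonbasic column, together with the basic ones, yields $\mu\ne\mathbf0$ with $\sum_j\mu_j(1,y_j)=\mathbf0$. Among the indices with $\mu_j>0$, choose $j$ minimizing $\lambda_j/\mu_j$. Replace $\lambda$ by $\lambda-(\lambda_j/\mu_j)\mu$ and delete $j$, pivoting once if $j$ was basic. Repeat until all columns are basic. There are $\mathrm O(n)$ rounds, each taking $\mathrm O(n^2)$ time.

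In particular, $|I|\le2n$ holds whenever Shift is called. The next lemma shows that Shift is well defined and never saturating.

**Lemma 3.1.** *In every call of Shift, $0<\alpha<\lambda_i$. The displacement $d=\alpha(y_k-y_i)$ satisfies $d\in C(s)$ and $\langle s,d\rangle=\delta$.*

*Proof.* The gap exceeds $4n^2\delta$, and $|x(v)|\le\theta-\delta\le2n\delta$ whenever $s(v)=0$. Therefore

$$\sum_{j\in I}\lambda_j\eta_j=f(s)-\langle s,x\rangle=f(s)+\|x\|-\sum_{v:\,s(v)=0}|x(v)|>2n^2\delta.$$

Since $|I|\le2n$, we have $\lambda_i\eta_i>n\delta\ge\delta$, which gives $0<\alpha<\lambda_i$. By Lemma 2.1, $d\in C(s)$ and $\langle s,d\rangle=\alpha\eta_i=\delta$. ∎

To measure progress, we define for each $\tau\in\Theta$ the potential

$$\Phi_\tau(x)=\sum_{v\in V}\max\{|x(v)|,\tau\}.$$

**Lemma 3.2.** *A call of Shift with threshold $\theta$ decreases $\Phi_\theta$ by $\delta$ and increases no $\Phi_\tau$.*

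*Proof.* Let $x'=x+d$ be the new point, and put $U=\{v\mid s(v)\ne0\}$. By Lemma 3.1 and (2.2), the numbers $|d(v)|$ sum to exactly $\delta$ on $U$ and to at most $\delta$ on $V\setminus U$. On $U$ we have $x(v)d(v)\le0$. The choice of $\theta$ thus gives

$$|x'(v)|=|x(v)|-|d(v)|\ge\theta\quad(v\in U),\qquad|x'(v)|\le|x(v)|+|d(v)|\le\theta\quad(v\notin U).$$

If $\tau\le\theta$, the terms of $\Phi_\tau$ indexed by $U$ decrease by exactly $\delta$ in total, and the others increase by at most $\delta$ in total. If $\tau\ge\theta$, the terms indexed by $U$ do not increase, and the others remain equal to $\tau$. In either case $\Phi_\tau$ does not increase. For $\tau=\theta$ both statements apply, so the decrease is exactly $\delta$. ∎

## 4. Validity and complexity

We first bound the length of a phase. Correctness and the running time then follow at once.

**Lemma 4.1.** *A scaling phase calls Shift at most $11n^2(n+1)$ times.*

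*Proof.* The gap is at most $4n^2\delta$ after the initialization and at the end of every phase. Hence the candidate $s^\circ$ and the point $x^\circ$ inherited by a phase satisfy $f(s^\circ)+\|x^\circ\|\le8n^2\delta$ for the halved value of $\delta$. Let $\tau\in\Theta$. Since $\tau\le3n\delta$, we have

$$\Phi_\tau(x^\circ)\le\|x^\circ\|+n\tau\le-f(s^\circ)+11n^2\delta.$$

Throughout the phase, (2.1) gives $\Phi_\tau(x)\ge\|x\|\ge-f(s^\circ)$. By Lemma 3.2, $\tau$ is therefore the threshold in at most $11n^2$ calls of Shift. There are $n+1$ choices of $\tau$. ∎

**Theorem 4.2.** *The algorithm stops after at most $\lceil\log_2(M+1)\rceil$ phases and returns a minimizer of $f$.*

*Proof.* Initially $4n^2\delta=\|x\|\le M$. After $k$ phases the gap is thus at most $M/2^k$, which is less than $1$ once $2^k\ge M+1$. On termination, (2.1) gives $f(s)<1-\|x\|\le1+\min f$. As $f$ is integer-valued, $f(s)=\min f$. ∎

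**Theorem 4.3.** *Let $f:3^V\to\mathbf Z$ be bisubmodular with $f(\mathbf0)=0$ and maximum value $M$. The algorithm minimizes $f$ with $\mathrm O(n^4\log M)$ function evaluations and $\mathrm O(n^5\log M)$ arithmetic operations and comparisons.*

*Proof.* By Lemma 4.1 and Theorem 4.2, Threshold and Shift are called $\mathrm O(n^3\log M)$ times. Each call, with its accompanying gap test, takes $\mathrm O(n)$ function evaluations and $\mathrm O(n^2)$ other operations. Each Shift adds one index to $I$, so there is at most one call of Reduce for every $n$ calls of Shift. Hence Reduce also takes $\mathrm O(n^5\log M)$ operations in total. ∎

## 5. Conclusion

Theorem 4.3 contains the main theorem of Fujishige–Iwata [8, Theorem 4.5]. Their extension to real-valued functions follows as well, because Lemmas 2.1–4.1 do not use integrality. For $\epsilon>0$, replace the test $f(s)+\|x\|\ge1$ by $f(s)+\|x\|\ge\epsilon$. After $\mathrm O(\log(2+M/\epsilon))$ phases, the algorithm returns $s$ with $f(s)<\min f+\epsilon$. This $s$ is a minimizer if every nonminimum value of $f$ exceeds the minimum by at least $\epsilon$.

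The application to delta-matroids also carries over. Given an oracle for the rank function $\varrho$ and a rational vector $z$ with common denominator $q$, the function $f(s)=q(\varrho(s)-\langle s,z\rangle)$ is integer-valued and bisubmodular, with $M\le q(n+\|z\|)$. Its minimum is zero exactly when $z\in\mathrm P(\varrho)$, so membership can be tested in polynomial time.

Like those of [8], these bounds are weakly polynomial. For a strongly polynomial algorithm, see [14].
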